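# Optimal Rates for Matrix Completion with Noisy Side Information

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many observations are needed to complete a matrix from imperfect row and column features, under an arbitrary sampling distribution. For the DirtyIMC estimator, Chiang, Hsieh and Dhillon proved a risk bound that decays like $m^{-1/2}$ in the sample size $m$. We improve it in two ways. First, for every pair of feature matrices and every noise level, we identify the minimax excess risk up to logarithmic factors and show that DirtyIMC attains it. The answer is an explicit function of the Kolmogorov widths of the features. Second, for exact observations, which is the setting of the original theorem, we prove a $1/m$ bound for arbitrary features with no logarithmic factor. This bound is optimal up to an absolute constant in both radii and all four dimensions.

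## 1 Introduction

Features of rows and columns rarely explain a whole matrix. The DirtyIMC model of Chiang, Hsieh and Dhillon [8] therefore fits a feature part $XMY^T$ together with a residual $N$, and constrains the trace norms of $M$ and $N$. Their main theorem shows that informative features reduce the sample complexity under any sampling distribution.

That theorem leaves three questions open. Is its $1/\epsilon^2$ dependence on the accuracy necessary? Which property of a given feature set determines the cost of learning $M$? How does the cost change with noise? We answer all three.

- **Every feature set and noise level.** Theorem 1 bounds the excess risk by an explicit quantity $\Gamma_m$. Theorem 3 gives the corresponding lower bound for the *same* features.
- **A sharp form of the original theorem.** For exact observations, Theorem 2 gains a factor $1/\epsilon$, removes all logarithms, and needs no conditioning assumption on the features.

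The table compares sample complexities for exact observations. Here $n$ is the matrix dimension, $d$ the feature dimension, $\mathcal N$ the radius for $N$, and $\mathcal T$ the radius for $M$ when the features are scaled to have maximum norm one.

| | Feature part | Residual part |
|---|---|---|
| Chiang et al. [8] | $\mathcal T^2\log d/\epsilon^2$ | $\min(\mathcal N\sqrt n,\ \mathcal N^2\log n)/\epsilon^2$ |
| Ledent et al. [9], feature part | $\tilde O(\mathcal T\sqrt d/\epsilon^2)$ | |
| This paper (tight) | $\min\big(\frac{\mathcal T^2}{\epsilon^2},\frac{\mathcal T\sqrt d}{\epsilon},\frac{d^2}{\epsilon}\big)$ | $\min\big(\frac{\mathcal N^2}{\epsilon^2},\frac{\mathcal N\sqrt n}{\epsilon},\frac{n^2}{\epsilon}\big)$ |

Section 2 reviews earlier work, Section 3 fixes the model, and Section 4 states the results. All proofs are in the Appendix.

## 2 Related Work

**Completion without features.** Shamir and Shalev-Shwartz [14] proved the distribution-free rate $(\mathcal N\sqrt n/m)^{1/2}$ on which [8] builds. Rates of order $\mathcal N\sqrt n/m$ arise in their transductive analysis and in the online analysis of Cesa-Bianchi and Shamir [6], where no entry is repeated. Since an exactly observed entry can be memorized, these works anticipate our residual term in the featureless case. Their arguments use the orthogonality of distinct entries. The measurements $\mathbf x_i\mathbf y_j^T$ can be strongly correlated without ever repeating, and handling them is the subject of this paper.

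**Completion with features.** The analysis of [8] was extended in [7]. The best distribution-free bound we know for the feature part is that of Ledent et al. [9]. It is $\tilde O(d^{3/2}\sqrt k/\epsilon^2)$ in the rank-$k$ scaling $\mathcal T\asymp d\sqrt k$. For exact observations we obtain $O(d^{3/2}\sqrt k/\epsilon)$. Low-noise bounds are known under uniform sampling and incoherence [10]. Yang and Ma [17] treat inexact features under low-rank and incoherence assumptions. We make none of these assumptions.

**Techniques.** The general small-loss bounds of [15] require a smooth loss, whereas ours is only Lipschitz. Theorem 2 is a distribution-free relative of the low $M^*$ estimate [13]. We borrow offset symmetrization [12], volume maximization (see [4]), the grouping argument for compression schemes [5], and the trace-exponential potential [1]. The last logarithm is removed with an inequality from [2].

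## 3 The DirtyIMC Model

Let $X\in\mathbb R^{n_1\times d_1}$ and $Y\in\mathbb R^{n_2\times d_2}$ have rows $\mathbf x_i$ and $\mathbf y_j$, with largest norms $\mathcal X,\mathcal Y>0$. Put $n=\max(n_1,n_2)$, $d=\max(d_1,d_2)$ and
$$F=\{XMY^T+N:\ \|M\|_*\le\mathcal M,\ \|N\|_*\le\mathcal N\},\qquad \mathcal T=\mathcal M\mathcal X\mathcal Y .$$

We observe $m$ independent triples $(i_\alpha,j_\alpha,r_\alpha)$ from an arbitrary distribution. The loss $\ell$ takes values in $[0,B]$ and is $L$-Lipschitz in its first argument. Write $R_\ell(f)=\mathbb E\,\ell(f_{ij},r)$, let $\hat R_\ell$ be its empirical version, and let $R^*=\min_{f\in F}R_\ell(f)$. DirtyIMC returns a minimizer $\hat f$ of $\hat R_\ell$ over $F$.

The observations are *exact* if $r=R_{ij}$ for some matrix $R\in F$, and $\ell(r,r)=0$. In this case some minimizer agrees with $R$ on the sample, and it can be found by convex programming. If $\ell(z,r)=0$ only for $z=r$, every minimizer agrees with $R$ on the sample.

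## 4 Theoretical Analysis

### 4.1 Preliminaries

Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line. In [8] the radii are chosen so that $R\in F$. Up to a constant, Theorem 1 there bounds the risk by
$$L\mathcal T\sqrt{\frac{\log 2d}{m}}+\min\Big\{L\mathcal N\sqrt{\frac{\log 2n}{m}},\ \sqrt{\frac{LB\mathcal N\sqrt n}{m}}\Big\}+B\sqrt{\frac{\log(1/\delta)}{m}},\tag{1}$$
with $\mathcal T$ further estimated through the conditioning of the features.

### 4.2 Measuring the Capacity of Features

The Kolmogorov widths of $X$ are
$$w_a(X)=\min_{\dim V\le a-1}\ \max_i\ \operatorname{dist}(\mathbf x_i,V),$$
where $V$ ranges over linear subspaces. They decrease from $w_1(X)=\mathcal X$ and vanish for $a>\operatorname{rank}X$.

Call a pair of positive integers $(a,b)$ *admissible* if $a\le n_1$, $b\le n_2$ and $ab\le m$. Define
$$t_{ab}=\max\{\mathcal M\,w_a(X)\,w_b(Y),\ \mathcal N\},\qquad g_{ab}=\min\Big\{B,\ \frac{L\,t_{ab}}{\sqrt{ab\min(a,b)}}\Big\}.$$
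Roughly, $g_{ab}$ is the scale, in units of loss, at which $F$ can fit random signs on an $a\times b$ block. Let $D(g)$ be the largest $ab$ among admissible pairs with $g_{ab}\ge g$, or $0$ if there is none. The next lemma shows that such blocks account for the whole complexity of $F$.

**Lemma 1.** *Let $\Lambda=\log\big(2+m+L(\mathcal T+\mathcal N)/B\big)$ and $J=(\lfloor\log_2m\rfloor+1)^2+1$. For $B/(2m)\le\varepsilon\le B$, the restriction of $F$ to any $m$ entries has an $\ell_\infty$-net of radius $\varepsilon/L$ and log-size at most $CJ\Lambda\,D(\varepsilon/J)$.*

### 4.3 Sample Complexity Analysis

For a noise level $\eta\ge0$, define
$$\Gamma_m(\eta)=\max_{(a,b)\text{ admissible}}\Big\{\frac{g_{ab}\,ab}{m}+\sqrt{\min(\eta,g_{ab})\,\frac{g_{ab}\,ab}{m}}\Big\}.\tag{2}$$

**Theorem 1.** *For all $X,Y$ and every distribution, with probability at least $1-\delta$, every DirtyIMC solution satisfies*
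$$R_\ell(\hat f)-R^*\le C\Big(\Lambda^9\,\Gamma_m(R^*)+\sqrt{\frac{BR^*\log(2/\delta)}{m}}+\frac{B\log(2/\delta)}{m}\Big).$$

Here $R^*$ may come from noise, outliers, or radii too small to represent the matrix. To compare with earlier bounds, put
$$\varphi_m(t;p,q)=\min\Big\{\frac{Lt}{\sqrt m},\ \frac{Lt\sqrt{p+q}}{m},\ \frac{Bpq}{m}\Big\},\qquad \Phi_m=\varphi_m(\mathcal T;d_1,d_2)+\varphi_m(\mathcal N;n_1,n_2).$$
Since $g_{ab}\,ab=\min\{Bab,\ Lt_{ab}\sqrt{\max(a,b)}\}$, we have
$$\Gamma_m(\eta)\le\min\big\{\Phi_m+\sqrt{\eta\,\Phi_m},\ \ 2L(\mathcal T+\mathcal N)/\sqrt m\big\}.$$
Up to logarithms, this recovers the rates of [8, 9] at $\eta=B$ and improves on them as $\eta$ decreases.

For particular features $\Gamma_m$ can be much smaller. If $w_a(X),w_a(Y)\le a^{-\kappa}$ with $0\le\kappa\le1/2$, the features contribute at most $L\mathcal M\,m^{-1/2-\kappa}$ to $\Gamma_m(0)$, whatever their dimension.

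For exact observations, a different argument removes every logarithm.

**Theorem 2.** *Suppose the observations are exact. For all $X,Y$ and every distribution, with probability at least $1-\delta$, every $f\in F$ that agrees with $R$ on the sample satisfies*
$$R_\ell(f)\le C\Big(\Phi_m+\frac{B\log(2/\delta)}{m}\Big).$$

The risk is at most $B$, and $\min(B,z)\le\sqrt{Bz}$. Hence, for $\delta\le1/2$, Theorem 2 implies (1) for these solutions.

**Corollary 1.** *Let $L=B=1$ and let the observations be exact. Such a solution has risk at most $\epsilon$ with probability $1-\delta$ once*
$$m\ge C\Big(\min\Big\{\frac{\mathcal T^2}{\epsilon^2},\frac{\mathcal T\sqrt d}{\epsilon},\frac{d_1d_2}{\epsilon}\Big\}+\min\Big\{\frac{\mathcal N^2}{\epsilon^2},\frac{\mathcal N\sqrt n}{\epsilon},\frac{n_1n_2}{\epsilon}\Big\}+\frac{\log(2/\delta)}{\epsilon}\Big).$$

The term $d_1d_2/\epsilon$ does not depend on $\mathcal M$. So there is no need to discard weak feature directions as in [8], and $\mathcal N$ may be taken to be $\min_M\|R-XMY^T\|_*$.

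### 4.4 Optimality

**Theorem 3.** *Let $\ell(z,r)=\min(B,L|z-r|)$, and consider any estimator $\tilde f$, possibly randomized and with values outside $F$.*

*(a) Fix any $X,Y$, any $\eta\ge0$, and any admissible $(a,b)$ with $ab\ge3$. For some distribution with $R^*\le\eta$, the excess risk $\mathbb ER_\ell(\tilde f)-R^*$ is at least $c$ times the $(a,b)$ term of (2).*

*(b) Let $d_1\le n_1$, $d_2\le n_2$ and $n_1n_2\ge2$. Let $X$ and $Y$ be $\mathcal XI_{d_1}$ and $\mathcal YI_{d_2}$, padded with zero rows. For some distribution with exact observations, $\mathbb ER_\ell(\tilde f)\ge c\min(B,\Phi_m)$.*

Pairs with $ab\le2$ contribute $O(B/m+\sqrt{B\eta/m})$ to (2), which is the size of the confidence terms. Apart from this term and the factor $\Lambda^9$, Theorem 1 is therefore optimal for each feature set separately.

In Theorem 2 we may replace $B$ by $B'=\min\{B,2L(\mathcal T+\mathcal N)\}$, which bounds the loss on $F$ and satisfies $B'/m\le2\Phi_m$. Integrating over $\delta$ and using (b) shows that the minimax expected risk for worst-case features is $\Theta(\min(B,\Phi_m))$.

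## 5 Conclusions

Over bounded Lipschitz losses, DirtyIMC is optimal up to logarithms for every feature set and noise level. With exact observations and worst-case features it is optimal up to constants. We have not optimized the power of $\Lambda$, and we do not know the sharp logarithmic factor for individual feature sets.

## Appendix A: Cited Results

Below, $\sigma_\alpha$ are independent uniform signs, $G=(G_\alpha)$ is a standard Gaussian vector, $|\cdot|$ is the Euclidean norm and $\|\cdot\|_2$ is the spectral norm.

**(A1) Sudakov's inequality and its dual** [11, Section 3.3]. A bounded set $K$ can be covered by $\exp\big(C(\mathbb E\sup_{\theta\in K}\langle G,\theta\rangle)^2/\rho^2\big)$ Euclidean balls of radius $\rho$. For any seminorm $\|\cdot\|$, a Euclidean ball of radius $\rho$ can be covered by $\exp\big(C\rho^2(\mathbb E\|G\|)^2/\gamma^2\big)$ seminorm balls of radius $\gamma$.

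**(A2)** [2, Corollary 2.2, Lemma 2.5 and Remark 2.6]. For fixed $H_\alpha\in\mathbb R^{p\times q}$,
$$\mathbb E\Big\|\sum G_\alpha H_\alpha\Big\|_2\le C\Big(\Big\|\sum H_\alpha H_\alpha^T\Big\|_2^{1/2}+\Big\|\sum H_\alpha^TH_\alpha\Big\|_2^{1/2}+v\log^{3/2}(p+q)\Big),$$
where $v^2=\|\sum\operatorname{vec}(H_\alpha)\operatorname{vec}(H_\alpha)^T\|_2$.

**(A3)** [16, Theorem 5.1.1]. For independent $Q\times Q$ matrices $0\preceq Z_\alpha\preceq I$, we have $\mathbb E\|\sum Z_\alpha\|_2\le2\|\sum\mathbb EZ_\alpha\|_2+\log Q$.

**(A4)** [3, Theorem 2.1]. Consider a class of $[0,B]$-valued functions $g$ with variances at most $v$, and $k$ i.i.d. points $\xi_\alpha$. Put $\mathfrak R=\mathbb E\sup_g\frac1k\sum\sigma_\alpha g(\xi_\alpha)$. With probability at least $1-e^{-s}$,
$$\sup_g\Big(\mathbb Eg-\frac1k\sum g(\xi_\alpha)\Big)\le4\mathfrak R+\sqrt{\frac{2vs}{k}}+\frac{4Bs}{3k}.$$

## Appendix B: Proofs

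### Proof of Lemma 1

We start with a single trace-norm ball.

**Lemma 2.** *Let $A_1,\dots,A_m\in\mathbb R^{p\times q}$ satisfy $\|A_\alpha\|_F\le1$, where $p\le2a$ and $q\le2b$. For $t>\gamma>0$, the set $\{(\langle\Theta,A_\alpha\rangle)_\alpha:\|\Theta\|_*\le t\}$ has an $\ell_\infty$-net of radius $\gamma$ and log-size at most $Ch\log(2m+t/\gamma)$, where*
$$h=\min\big\{ab,\ m,\ t^2/\gamma^2,\ t\sqrt{\max(a,b)}/\gamma\big\}.$$

*Proof.* The set lies in $[-t,t]^m$ and in a subspace of dimension at most $\min(4ab,m)$. The volumetric bound gives the first two terms.

The seminorm $\max_\alpha|\langle\cdot,A_\alpha\rangle|$ has Gaussian mean at most $\sqrt{2\log2m}$. By (A1), a Frobenius ball of radius $\rho$ has a $\gamma$-net in this seminorm of log-size $C\rho^2\log(2m)/\gamma^2$. Taking $\rho=t$ gives the third term.

For the fourth, the trace-norm ball has Gaussian width at most $t(\sqrt p+\sqrt q)$. Cover it by Frobenius balls of radius $\rho$ using (A1), and then cover each of those. The total log-size is at most
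$$Ct^2\max(a,b)/\rho^2+C\rho^2\log(2m)/\gamma^2 .$$
Choose $\rho^2=\gamma t\sqrt{\max(a,b)}$. ∎

Suppose in addition that $a\le n_1$, $b\le n_2$, $t\le t_{ab}$ and $L\gamma\le B$. We claim that
$$h\le2D(L\gamma).\tag{3}$$
By symmetry assume $a\ge b$, and note that $h\ge1$. Take $(a',b')=(\lfloor h\rfloor,1)$ if $h<a$, and $(a',b')=(a,\lfloor h/a\rfloor)$ otherwise. In both cases
$$a'\le a,\qquad b'\le b,\qquad h/2\le a'b'\le m,\qquad \sqrt{a'b'\min(a',b')}\le t/\gamma .$$
As $t_{a'b'}\ge t$, we get $g_{a'b'}\ge L\gamma$, which proves (3).

Now let $K=\lfloor\log_2m\rfloor$. For $0\le k\le K$, let $V_k$ be the sum of optimal subspaces for $w_1(X),w_2(X),w_4(X),\dots,w_{2^k}(X)$, so that $V_0=\{0\}$. Let $V_{K+1}$ be spanned by $V_K$ and the sampled rows of $X$. Each sampled row is the sum of its projections onto the spaces $V_{k+1}\cap V_k^\perp$, $0\le k\le K$. The $k$-th space has dimension at most $2^{k+1}$, and the projection onto it has norm at most $w_{2^k}(X)$. Decompose the rows of $Y$ in the same way.

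Projecting $M$ on either side does not increase its trace norm. So on the sample, $XMY^T$ is a sum of $(K+1)^2$ terms of the form in Lemma 2, with $a=2^k$, $b=2^l$ and $t=\mathcal Mw_a(X)w_b(Y)$. Terms with $a>n_1$ or $b>n_2$ vanish. The residual is one more such term, with $(a,b,t)=(n_1,n_2,\mathcal N)$.

Cover each of these $J$ terms at radius $\gamma=\varepsilon/(LJ)$. If $t\le\gamma$, the net $\{0\}$ suffices. Otherwise Lemma 2 and (3) give log-size at most $C\Lambda D(\varepsilon/J)$. The sum of these nets is the required net. ∎

### Proof of Theorem 1

Define
$$\omega(\eta)=\Lambda^{9/2}\max_{(a,b)\text{ admissible}}\sqrt{\min(\eta,g_{ab})\,g_{ab}\,ab/m}.$$
This function is nondecreasing and subadditive, $\omega(\eta)/\sqrt\eta$ is nonincreasing, and $\omega(\eta)\le\sqrt{\eta\Lambda^9\Gamma_m(0)}$.

**Step 1: chaining.** Fix the sample. For $f\in F$, let $u\in[0,B]^m$ be its vector of losses and $\bar u$ the mean of the coordinates. Put $\varepsilon_j=B2^{-j}$ for $0\le j\le j_0=\lceil\log_2m\rceil$. By Lemma 1 the loss vectors have $\varepsilon_j$-nets of log-size at most $H_j=CJ\Lambda D(\varepsilon_j/J)$, and $H_j$ is nondecreasing in $j$.

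Let $p_j$ be a net point for $u$, and put $q_j=(p_j-2\varepsilon_j)_+$ coordinatewise. Then
$$u-3\varepsilon_j\le q_j\le(u-\varepsilon_j)_+,\qquad q_0=0 .$$
The increment $q_j-q_{j-1}$ takes at most $e^{2H_j}$ values as $f$ varies. Its coordinates are at most $6\varepsilon_j$ in absolute value and vanish unless $u_\alpha>\varepsilon_j$. Hence
$$|q_j-q_{j-1}|^2\le36\,m\,\varepsilon_j\min(\bar u,\varepsilon_j).$$

Fix $z>0$, and apply Hoeffding's inequality to each increment at level $j$ with failure probability $e^{-2H_j-j-z}$. With probability at least $1-e^{-z}$ over the signs, every $u$ satisfies
$$\frac1m\sum_\alpha\sigma_\alpha u_\alpha\le\frac{3B}m+C\sum_{j=1}^{j_0}\sqrt{\frac{\min(\bar u,\varepsilon_j)\,\varepsilon_j\,(H_j+j+z)}m}.$$
If $H_j>0$, then $H_j=CJ\Lambda ab$ for an admissible pair with $\varepsilon_j\le Jg_{ab}$. Since $J\le C\Lambda^2$ and $j_0\le C\Lambda$, we obtain
$$\frac1m\sum_\alpha\sigma_\alpha u_\alpha\le C\Big(\omega(\bar u)+\sqrt{\frac{\bar uB(1+z)}m}+\frac Bm\Big).\tag{4}$$

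**Step 2: adding an offset.** Set $s=\log(3/\delta)\ge1$ and
$$\eta_0=R^*+\Lambda^9\Gamma_m(0)+\frac{Bs}m,\qquad\Delta=\omega(\eta_0)+\sqrt{\frac{\eta_0Bs}m},\qquad\lambda=\frac{\Delta}{4\eta_0}.$$
Then $\lambda\le1/2$, $B/m\le\Delta$ and $B/(\lambda m)\le4\Delta/s$. Also $\omega(\bar u)\le\Delta(1+\sqrt{\bar u/\eta_0})$. By the AM–GM inequality, the right side of (4) is at most $\lambda\bar u+C_1\Delta(1+z/s)$ for an absolute constant $C_1$.

Therefore $O=\sup_u\frac1m\sum_\alpha(\sigma_\alpha-\lambda)u_\alpha$ exceeds $C_1\Delta(1+z/s)$ with probability at most $e^{-z}$. Integrating gives
$$\mathbb E\exp\big(sO/(2C_1\Delta)\big)\le2e^{s/2}.$$

**Step 3: symmetrization.** Let
$$U_\pm=\sup_{f\in F}\big[\pm(R_\ell(f)-\hat R_\ell(f))-\lambda(R_\ell(f)+\hat R_\ell(f))\big].$$
Let $u'$ be the loss vector of $f$ on an independent sample. For any convex increasing $\chi$, Jensen's inequality and the exchangeability of each pair of observations give
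$$\mathbb E\chi(U_\pm)\le\mathbb E\chi\Big(\sup_f\frac1m\sum_\alpha\big[\sigma_\alpha(u'_\alpha-u_\alpha)-\lambda(u'_\alpha+u_\alpha)\big]\Big)\le\mathbb E\chi(2O).$$
Take $\chi(x)=\exp(sx/(4C_1\Delta))$. By Markov's inequality, both $U_+$ and $U_-$ are at most $12C_1\Delta$ with probability at least $1-2e^{-s}\ge1-\delta$.

Apply the bound on $U_+$ to $\hat f$ and the bound on $U_-$ to a minimizer of $R_\ell$. Since $\lambda\le1/2$ and $\lambda R^*\le\Delta/4$,
$$R_\ell(\hat f)\le\Big(\frac{1+\lambda}{1-\lambda}\Big)^2R^*+C\Delta\le R^*+C\Delta .$$
Finally, the properties of $\omega$ give $\Delta\le\omega(R^*)+\sqrt{R^*Bs/m}+2(\eta_0-R^*)$, which yields the stated bound. ∎

### Proof of Theorem 2

We split the sample into three batches. The first neutralizes the parts of the model that are charged by their dimension. The second reduces the remaining measurements to Gram–Schmidt residuals, which behave like distinct matrix entries. The third is used for concentration. We need three lemmas.

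**Lemma 3.** *For any finite family of vectors and any $a\ge1$, there is a subfamily $I$ of size at most $a-1$ with the following property. Let $\rho$ be the largest distance of a member of the family from $\operatorname{span}I$. If $\rho>0$, the family has $a$ members each at distance at least $\rho$ from the span of the other $a-1$.*

*Proof.* If the rank is less than $a$, take a basis. Otherwise choose $a-1$ members spanning a parallelepiped of maximal volume, where the empty set has volume $1$. Add a member at distance $\rho$ to form $I'$. Each $z\in I'$ is at distance
$$\operatorname{vol}(I')/\operatorname{vol}(I'\setminus z)\ge\operatorname{vol}(I')/\operatorname{vol}(I)=\rho$$
from the span of the others. ∎

In the next two lemmas, $\xi,\xi_1,\dots,\xi_k$ are i.i.d. with law $P$ on a finite set.

**Lemma 4.** *Let $\mathbf a(\xi)=(\mathbf u(\xi),\mathbf v(\xi))$, where $\mathbf u(\xi)\in\mathbb R^{D_0}$ is arbitrary and $|\mathbf v(\xi)|\le1$. Let $E_0$ be the set of $\xi$ for which $\mathbf a(\xi)$ is at distance more than $2$ from the span of $\mathbf a(\xi_1),\dots,\mathbf a(\xi_k)$. With probability at least $1-e^{-s}$, we have $P(E_0)\le C(D_0+s)/k$.*

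*Proof.* We may assume $D_0\ge1$ and $k\ge4D_0$. Suppose $q$ of the vectors $\mathbf a(\xi)$ are each at distance more than $2$ from the span of the others. Their dual basis vectors have norm less than $1/2$. Splitting the inner products into their $\mathbf u$ and $\mathbf v$ parts gives $I_q=S_1+S_2$, where $\operatorname{rank}S_1\le D_0$ and $\|S_2\|_*<(\sqrt q/2)\sqrt q$. Since $\|I_q-S_1\|_*\ge q-D_0$, we get $q<2D_0$.

By Lemma 3, every finite family of these vectors therefore lies within distance $2$ of the span of fewer than $2D_0$ of its members.

Form $4D_0$ disjoint groups of $\lfloor k/(4D_0)\rfloor$ sample points. For some choice of $2D_0$ groups, all points of the other groups lie within distance $2$ of the span of the chosen ones. There are at least $k/4$ such points.

Fix a choice of groups, and consider the set of $\xi$ at distance more than $2$ from their span. The probability that this set has mass above $\varepsilon$ and is missed by the other groups is at most $e^{-\varepsilon k/4}$. The set contains $E_0$, so a union bound over at most $2^{4D_0}$ choices finishes the proof. ∎

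**Lemma 5.** *For $\tau\le k$, let $Z_\tau(\cdot)$ be a function determined by $\xi_1,\dots,\xi_{\tau-1}$, whose values are $Q\times Q$ matrices with $0\preceq Z_\tau\preceq I$. With probability at least $1-e^{-s}$, there are sets $E_1,\dots,E_k$ such that $\sum_\tau P(E_\tau)\le16(1+s)$ and*
$$\sum_\tau\mathbb E_\xi\big[Z_\tau(\xi)\mathbf 1_{\xi\notin E_\tau}\big]\preceq8\sum_\tau Z_\tau(\xi_\tau)+32\log\big(Q(1+s)\big)I .$$

*Proof.* Starting from $W_0=0$, define
$$y_\tau(\xi)=\operatorname{tr}\big(e^{W_{\tau-1}}Z_\tau(\xi)\big)/Q,\qquad E_\tau=\{y_\tau>1\},\qquad\bar Z_\tau=\mathbb E_\xi[Z_\tau(\xi)\mathbf 1_{\xi\notin E_\tau}],$$
$$W_\tau=W_{\tau-1}+\bar Z_\tau/32-Z_\tau(\xi_\tau)/4,\qquad V_\tau=\operatorname{tr}(e^{W_\tau})/Q .$$
The increment $S=W_\tau-W_{\tau-1}$ satisfies $\|S\|_2\le1$ and $S^2\preceq\bar Z_\tau/512+Z_\tau(\xi_\tau)/8$. Thus
$$e^S\preceq I+S+S^2\preceq I+\bar Z_\tau/16-Z_\tau(\xi_\tau)/8 .$$
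With $\bar y_\tau=\min(1,y_\tau)$, the Golden–Thompson inequality gives
$$V_\tau-V_{\tau-1}+\frac{P(E_\tau)}{16}\le\frac{\mathbb E_\xi\bar y_\tau(\xi)}{16}-\frac{\bar y_\tau(\xi_\tau)}8 .$$
As $e^{-z/8}\le1-z/16$ on $[0,1]$, the exponential of the right side has conditional mean at most $1$. By Markov's inequality, with probability at least $1-e^{-s}$,
$$V_k+\frac1{16}\sum_\tau P(E_\tau)\le1+s .$$
This gives the first claim. It also gives $W_k\preceq\log(Q(1+s))I$, which is the second. ∎

We now prove the theorem. Assume $m\ge3$, since otherwise the bound is trivial. Let $s=\log(4/\delta)$, and form three batches of size $k=\lfloor m/3\rfloor$. For an entry $\xi=(i,j)$, put
$$A_1(\xi)=\frac{\mathbf x_i\mathbf y_j^T}{\sqrt2\,\mathcal X\mathcal Y},\qquad A_2(\xi)=\frac{\mathbf e_i\mathbf e_j^T}{\sqrt2}.$$
Each difference $f-R$ has the form $\langle\Theta_1,A_1(\xi)\rangle+\langle\Theta_2,A_2(\xi)\rangle$, with $\|\Theta_1\|_*\le3\mathcal T$ and $\|\Theta_2\|_*\le3\mathcal N$. The loss is at most $\psi((f-R)_\xi)$, where $\psi(z)=\min(B,L|z|)$.

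The two blocks have parameters $(t,p,q)=(\mathcal T,d_1,d_2)$ and $(\mathcal N,n_1,n_2)$. Call a block *small* if $\varphi_m(t;p,q)=Bpq/m$ or $pq\le s$, and *large* otherwise. The total dimension $D_0$ of the small blocks satisfies $BD_0/m\le\Phi_m+2Bs/m$.

Multiply the measurements of the small blocks by a large number, and divide their parameters by the same number, so that those parameters have total Euclidean norm at most $B/(L\sqrt m)$. Concatenating the blocks, we can write $(f-R)_\xi=\langle\theta,\mathbf a(\xi)\rangle$. Here $\theta$ lies in the convex symmetric set $\mathcal K$ given by the rescaled constraints, and $\mathbf a$ satisfies the hypothesis of Lemma 4.

**First batch.** With probability at least $1-e^{-s}$, Lemma 4 gives $P(E_0)\le C(D_0+s)/k$. Condition on this batch.

**Second batch.** Denote it by $\xi_1,\dots,\xi_k$. Let $\Pi_\tau$ project onto the orthogonal complement of the measurements of the first batch and of $\xi_1,\dots,\xi_{\tau-1}$. Set
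$$\mathbf b_\tau(\xi)=\mathbf 1_{\xi\notin E_0}\,\Pi_\tau\mathbf a(\xi).$$
Then $|\mathbf b_\tau(\xi)|\le2$ for all $\xi$. The vectors $\mathbf b_\tau(\xi_\tau)$ are mutually orthogonal, so
$$\sum_\tau\mathbf b_\tau(\xi_\tau)\mathbf b_\tau(\xi_\tau)^T\preceq4I.\tag{5}$$

Fix a large block and let $\nu=p+q$. Let $H_\tau(\xi)\in\mathbb R^{p\times q}$ be the component of $\mathbf b_\tau(\xi)$ in this block. Define the block-diagonal matrix
$$Z(H)=\tfrac14\operatorname{diag}\big(HH^T,\ H^TH,\ \operatorname{vec}(H)\operatorname{vec}(H)^T\big).$$
It has size $Q\le\nu^2$, and $Z(H)\preceq I$ when $\|H\|_F\le2$. For a unit vector $\mathbf z$, (5) gives
$$\sum_\tau|H_\tau(\xi_\tau)^T\mathbf z|^2=\sum_{l\le q}\sum_\tau\langle H_\tau(\xi_\tau),\mathbf z\mathbf e_l^T\rangle^2\le4q,$$
and the same argument applies to the transposes. Together with (5), this shows that $\sum_\tau Z(H_\tau(\xi_\tau))\preceq\operatorname{diag}(\nu I,\nu I,I)$.

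Apply Lemma 5 to $Z(H_\tau(\cdot))$ for each large block, with total failure probability at most $2e^{-s}$. Since $s<pq$ for a large block, $\log(Q(1+s))\le4\log\nu$.

Now condition on both batches, and draw $\tau$ uniformly from $\{1,\dots,k\}$, independently of $\xi$. Call $(\xi,\tau)$ *discarded* if $\xi$ lies in $E_0$ or in the set $E_\tau$ of some large block. This has probability at most $C(D_0+s)/k$. Let $\mathbf b(\xi,\tau)$ be $0$ on discarded pairs and $\mathbf b_\tau(\xi)$ on the others. Its component $H$ in a large block satisfies
$$k\,\mathbb EZ(H)\preceq C\operatorname{diag}\big(\nu I,\ \nu I,\ (\log\nu)I\big).\tag{6}$$

**Third batch.** Attach an independent uniform $\tau$ to each of its points. This gives i.i.d. copies $H^{(1)},\dots,H^{(k)}$ of $H$. We claim that
$$\mathbb E\Big\|\sum_\alpha\sigma_\alpha H^{(\alpha)}\Big\|_2\le C\min(\sqrt k,\sqrt\nu).\tag{7}$$
The bound $2\sqrt k$ follows by passing to the Frobenius norm. For the other bound, replace the signs by Gaussians at the cost of a factor $\sqrt{\pi/2}$, and apply (A2) conditionally on the matrices. By (6) and (A3), applied to each diagonal block, the result has expectation at most $C(\sqrt\nu+\log^2\nu)\le C\sqrt\nu$.

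Let $g_\theta=\psi(\langle\theta,\mathbf b(\cdot)\rangle)$ for $\theta\in\mathcal K$. By contraction, trace-norm duality and (7), this class has Rademacher complexity
$$\mathfrak R\le\frac{CL}k\Big(\sum_{\text{large blocks}}t\min(\sqrt k,\sqrt\nu)+\frac{B\sqrt k}{L\sqrt m}\Big)\le C\Big(\Phi_m+\frac Bm\Big).$$

Put $\rho=9\mathfrak R+5Bs/k$. Apply (A4) to the subclass with $\mathbb Eg_\theta=\rho$, whose variances are at most $B\rho$. With probability at least $1-e^{-s}$, the gap between the true and empirical means in this subclass is at most
$$4\mathfrak R+\frac\rho2+\frac{7Bs}{3k}<\rho .$$
So no member of the subclass vanishes on the third batch. If some $g_\theta$ with mean at least $\rho$ vanished there, shrinking $\theta$ toward $0$ would produce such a member. Hence every $g_\theta$ that vanishes on the third batch has mean less than $\rho$.

**Conclusion.** Suppose $f$ agrees with $R$ on the whole sample. Then $\Pi_\tau\theta=\theta$ for every $\tau$. So $g_\theta(\xi,\tau)=\psi((f-R)_\xi)$ on pairs that are not discarded, and $g_\theta$ vanishes on the third batch. With probability at least $1-4e^{-s}=1-\delta$, every such $f$ satisfies
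$$R_\ell(f)\le\rho+\frac{CB(D_0+s)}k\le C\Big(\Phi_m+\frac{Bs}m\Big).\qquad∎$$

### Proof of Theorem 3

Both parts reduce to the following hypercube argument of Assouad type.

**Lemma 6.** *Let $1\le k\le m$, $0<g\le B/2$ and $\gamma=g/L$. Suppose there are distinct entries $\xi_0,\dots,\xi_k$ and a number $z_0$ such that, for each $\sigma\in\{\pm1\}^k$, some $f_\sigma\in F$ equals $z_0$ at $\xi_0$ and $\gamma\sigma_l$ at each $\xi_l$ with $l\ge1$. Then for each estimator and each $\eta\ge0$, some distribution with $R^*\le\eta$ forces expected excess risk at least*
$$c\Big(gk/m+\sqrt{\min(\eta,g)\,gk/m}\Big).$$
*For $\eta=0$ the observations can be taken to be exact.*

*Proof.* Give $\xi_0$ mass $1-\mu$ and label $z_0$. Give each other $\xi_l$ mass $\mu/k$, with label $\gamma\sigma_l$ with probability $(1+\beta)/2$ and $-\gamma\sigma_l$ otherwise.

Since $\ell$ is a metric, predicting $z$ at $\xi_l$ costs at least $(1-\beta)g+\beta\ell(z,\gamma\sigma_l)$, with equality at $z=\gamma\sigma_l$. Hence $R^*=\mu g(1-\beta)$, and a prediction with $z\sigma_l\le0$ has conditional excess at least $\beta g$. Draw $\sigma$ uniformly.

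First take $\beta=1$ and $\mu=k/(2m)$, so that the observations are exact. Each $\xi_l$ is unobserved with probability at least $1/2$, so its sign is missed with probability at least $1/4$. The excess risk is at least $gk/(8m)$. This proves the lemma when $\min(1,\eta/g)\le k/m$.

Otherwise take $\mu=\min(1,\eta/g)$ and $\beta=\frac14\sqrt{k/(\mu m)}$, so that $R^*\le\eta$. Flipping one sign changes the law of the sample by a Kullback–Leibler divergence of
$$\frac{m\mu}k\,\beta\log\frac{1+\beta}{1-\beta}\le\frac16 .$$
By Pinsker's inequality, each sign is again missed with probability at least $1/4$. The excess risk is at least $\mu\beta g/4=\frac1{16}\sqrt{\min(\eta,g)\,gk/m}$. In this case the square root is the larger of the two terms. ∎

**Part (a).** We may assume $g_{ab}>0$. We treat the case $t_{ab}=\mathcal Mw_a(X)w_b(Y)$. When $t_{ab}=\mathcal N$, the same construction applies to $N$, with identity matrices in place of the features and $1$ in place of the widths.

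By Lemma 3 there are $a$ rows of $X$, each at distance at least $w_a(X)$ from the span of the others. Let $X_0$ be the matrix they form. The columns of its pseudoinverse $X_0^+$ have norm at most $1/w_a(X)$. Choose $Y_0$ in the same way.

Let $\gamma=g_{ab}/(2L)$. For $S\in\{\pm1\}^{a\times b}$, put $M_S=\gamma X_0^+S(Y_0^+)^T$, so that $X_0M_SY_0^T=\gamma S$. For uniform $S$,
$$\mathbb E\|M_S\|_*^2\le\min(a,b)\,\mathbb E\|M_S\|_F^2\le\frac{\gamma^2ab\min(a,b)}{w_a(X)^2w_b(Y)^2}\le\frac{\mathcal M^2}4 .$$
Thus $F$ realizes at least three quarters of the sign patterns on these $ab$ entries. By the Sauer–Shelah lemma, it realizes all patterns on some subset of size at least $\lceil ab/2\rceil\ge2$. Use one entry of this subset as $\xi_0$, with $z_0=\gamma$. Lemma 6 then applies with $k\ge ab/4$ and $g=g_{ab}/2$.

**Part (b).** Let $(t,p,q)$ be the block with the larger value of $\varphi_m$, and assume $t>0$. By symmetry take $p\le q$. For these features, $F$ contains every matrix of trace norm at most $t$ supported on the top left $p\times q$ corner.

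Let $k=\min(pq,\ n_1n_2-1,\ m)\ge\frac12\min(pq,m)$. Take the first $k$ entries of the corner, row by row, and let $\xi_0$ be any other entry, with $z_0=0$. A matrix with values $\pm\gamma$ on these $k$ entries and zeros elsewhere has trace norm at most $\gamma\sqrt{k\lceil k/q\rceil}$. This is at most $t$ for
$$\gamma=\tfrac12\min\{B/L,\ t/\sqrt k,\ t\sqrt q/k\}.$$
Lemma 6 with $\eta=0$ gives expected risk at least
$$\frac cm\min\{Bk,\ Lt\sqrt k,\ Lt\sqrt q\}\ge c\min\{B,\varphi_m(t;p,q)\}\ge c\min(B,\Phi_m).\qquad∎$$
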